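# Minimax estimation of Wasserstein-Fréchet integrals from multivariate scatterplot data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wasserstein-Fréchet integral is the 2-Wasserstein barycenter of the conditional distributions of $Y$ given $X$. We determine the minimax exponent for estimating it from $n$ independent pairs $(X_i,Y_i)\in[0,1]^p\times[0,1]^d$, for all $p$ and $d$. The joint density is assumed to be bounded away from zero and Hölder smooth, of arbitrary known orders $s$ in $x$ and $\beta$ in $y$. For $d\ge2$ we also assume that the integral has a positive Hölder continuous density. With $q=p/s$, the minimax squared Wasserstein risk is $n^{-2\kappa+o(1)}$. Here $\kappa$ is the smallest of $1/2$, $(1+\beta)/(2\beta+d)$, $(1+\beta)/(2+q)$ and, when $\beta>1$, also $4\beta/(4\beta+d+q\beta)$ and $(4\beta+2)/(4\beta+2d+q\beta)$. All five regimes occur. When the exponents involving $q$ are strictly larger than $\kappa$, we obtain the risk up to constants, and the integral is no harder to estimate than the classical marginal of $Y$. For Lipschitz densities the risk is $n^{-4/(2+\max(2,d,p))+o(1)}$. The proofs rest on bounds of every order for the derivatives of the barycenter map.

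**MSC2020 subject classifications:** Primary 62G05, 62C20; secondary 62G20, 49Q22.

**Keywords and phrases:** conditional distribution, Fréchet integral, minimax rate, Monge-Ampère equation, scatterplot data, Wasserstein barycenter.

## 1. Introduction and preliminaries

The mean of a family of probability distributions depends on the metric in which it is taken. For the conditional distributions $\nu(x)$ of a response $Y$ given $X=x$, the $L^2$ metric between densities gives the marginal distribution of $Y$. Gajardo, Müller and Zhou (2025) proposed to use the 2-Wasserstein metric $d_{\mathcal W}$ instead. This gives the Wasserstein-Fréchet integral

$$\nu^*=\operatorname*{argmin}_{\nu}\ E\,d_{\mathcal W}^2(\nu(X),\nu).\tag{1}$$

It is a barycenter in the sense of Agueh and Carlier (2011), and it is unique when the $\nu(x)$ have densities on a common compact set (Pass, 2013; Bigot and Klein, 2018). Transporting $Y$ optimally from $\nu(X)$ to $\nu^*$ produces a variable that is independent of $X$. Thus $\nu^*$ is a residual distribution that requires no regression model; see also Tabak and Trigila (2018).

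Scatterplot data contain a single response at each observed predictor level. For scalar $X$ and $Y$ with a positive, continuously differentiable density, Gajardo, Müller and Zhou (2025) averaged estimated conditional quantiles and obtained $d_{\mathcal W}^2(\hat\nu,\nu^*)=O_p(n^{-2/3})$. They also analyzed a bivariate response, but left the theory for multivariate responses open, since no quantile formula is available there. Their rate is that of estimating the conditional distributions themselves, whereas the classical marginal can be estimated at a rate unaffected by $X$. This raises the question of how much statistical accuracy is lost when the marginal is replaced by (1).

We answer this question at the level of exponents. Let $X\in\mathcal X=[0,1]^p$ and $Y\in\mathcal Y=[0,1]^d$ have a positive joint density with smoothness $s>0$ in $x$ and $\beta>0$ in $y$. Put $q=p/s$ and

$$\kappa_0=\frac{1+\beta}{2\beta+\max(d,2)},\quad
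\kappa_1=\frac{1+\beta}{2+q},\quad
\kappa_2=\frac{4\beta}{4\beta+d+q\beta},\quad
\kappa_3=\frac{4\beta+2}{4\beta+2d+q\beta}.\tag{2}$$

Let $\kappa_X=\kappa_1$ if $\beta\le1$, and $\kappa_X=\min(\kappa_1,\kappa_2,\kappa_3)$ if $\beta>1$. We assume that $\nu^*$ has a positive Hölder continuous density, which is automatic for $d=1$. We then show that the minimax squared risk is $n^{-2\min(\kappa_0,\kappa_X)+o(1)}$. If $\kappa_0<\kappa_X$, its exact order is

$$r_n=n^{-1}\ \ (d=1),\qquad r_n=n^{-1}\log n\ \ (d=2),\qquad r_n=n^{-2\kappa_0}\ \ (d\ge3).\tag{3}$$

This is the rate for estimating the marginal of $Y$ from $Y_1,\dots,Y_n$ (Niles-Weed and Berthet, 2022; for the logarithm see Divol, 2022, and Park, Moon and Kim, 2026). The conditional distributions themselves have the Wasserstein exponent $\min\{1/(2+q),(1+\beta)/(2\beta+d+q\beta)\}$ (Tang, Lin and Yang, 2024; Tang and Yang, 2025). The exponent for their integral is always strictly larger.

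The closest earlier minimax results concern repeated measurements from distributions on the line. After Bigot et al. (2018), the sharp rates for that design were found by Bourarach, Heck and Patilea (2026), using order statistics and moment matching. The exponent $\kappa_1$ is the scatterplot counterpart of their intermediate regime, while $\kappa_2$ and $\kappa_3$ have no counterpart in their rates. In higher dimensions, Carlier, Delalande and Mérigot (2024) proved Hölder stability of barycenters, and Li, Zhu and Chen (2026) gave upper bounds for finitely many smooth inputs. A stability bound carries the error of the estimated conditional distributions over to $\nu^*$, so it cannot give the faster rates above.

Our estimator corrects a pilot by a Taylor expansion and omits the terms that are too noisy to estimate. This idea comes from the estimation of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008). We evaluate the terms on independent subsamples, as in Koltchinskii and Li (2023). Here the target is the infinite-dimensional solution of a Monge-Ampère system, and the main work is to bound its derivatives of all orders with the correct dependence on frequency. A first-order linearization for entropically regularized barycenters is due to Carlier, Eichinger and Kroshnin (2021). The lower bounds adapt the mixture methods of Birgé and Massart (1995), Lepski, Nemirovski and Spokoiny (1999) and Robins et al. (2009).

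Section 2 treats the population integral. Section 3 contains the estimator, the minimax results and examples, and Section 4 discusses their limitations. Proofs are in the Appendix.

*Notation.* For $h$ on $\mathcal X\times\mathcal Y$, write $h_x=h(x,\cdot)$ and $\pi_h(x)=\int_{\mathcal Y}h_x$. The $C^t$ norm is the maximum of the supremum norms of the derivatives of order less than $t$ and the Hölder constants, of order $t-\lceil t\rceil+1$, of the highest of these. In particular $C^1$ means Lipschitz. We write $\|\cdot\|_H$ for the Hilbert norm of the dual of $H^1(\mathcal Y)$.

Functions on $\mathcal Y$ are extended to $\mathbb T=(\mathbb R/2\mathbb Z)^d$ so as to be even in each coordinate. For $\gamma\in(0,1)$ and $t\in\{\gamma-1,\gamma,1+\gamma,2+\gamma\}$, $|\cdot|_t$ denotes the norm of $B^t_{\infty,\infty}(\mathbb T)$. For $t>0$ this is the Hölder norm, and

$$|a|_{\gamma-1}\asymp\inf\{|c|+|F|_\gamma:\ a=c+\operatorname{div}F,\ c\in\mathbb R\}.$$

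In particular $\|a\|_H\lesssim|a|_{\gamma-1}$.

## 2. Population Wasserstein-Fréchet integral for multivariate responses

Fix $L>1$ and $0<\gamma_0<\min(\beta,1)$. Let $\mathcal G$ be the class of joint densities $g$ on $\mathcal X\times\mathcal Y$ that satisfy the following conditions.

- **(A1)** $g\ge1/L$, $\ \sup_y\|g(\cdot,y)\|_{C^s}\le L$ and $\sup_x\|g(x,\cdot)\|_{C^\beta}\le L$.
- **(A2)** $\nu^*$ has a density $\rho$ on $\mathcal Y$ with $\rho\ge1/L$ and $\|\rho\|_{C^{\gamma_0}}\le L$.

The density $\pi_g$ of $X$ is unknown. Condition (A2) is a nondegeneracy condition: $\gamma_0$ may be arbitrarily small and does not enter the rates. For $d=1$, the quantile function of $\nu^*$ is the average of the conditional quantile functions, so (A1) implies (A2) with a larger constant.

For $d\ge2$, a system of equations takes the place of the quantile formula. Fix $\gamma\in(0,1)$. For positive continuous $h$ consider

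$$h_x(S_x)\det\nabla S_x=\pi_h(x)\rho,\qquad S_x=\mathrm{id}+\nabla u_x,\qquad \int_{\mathcal X}\pi_h(x)u_x\,dx=0.\tag{4}$$

A *solution* consists of a density $\rho\in C^\gamma(\mathcal Y)$ and a continuous family of even, mean-zero functions $u_x\in C^{2+\gamma}(\mathbb T)$ with $\nabla S_x$ positive definite. Each $S_x$ is then a diffeomorphism of $\mathcal Y$. Indeed, it is a diffeomorphism of $\mathbb R^d$ whose $i$th coordinate increases in $z_i$ and equals $z_i$ when $z_i\in\{0,1\}$.

We call $h$ *$M$-regular* if $h\in C(\mathcal X;C^\gamma)$, $h\ge1/M$, $|h_x|_\gamma\le M$, and (4) has a solution with $|u_x|_{2+\gamma}\le M$ and $\nabla S_x\ge I/M$ for all $x$.

**Proposition 1.**

*(i) If $(u,\rho)$ solves (4), then $\rho$ is the density of the Wasserstein-Fréchet integral of $h/\int h$. We write $\rho=\Psi(h)$ and $u=u^h$.*

*(ii) For every $\gamma<\gamma_0$ there is an $M$ such that all $g\in\mathcal G$ are $M$-regular.*

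*(iii) Every density that satisfies (A1) and is sufficiently close to $\mathcal G$ in supremum norm satisfies (A2), with other values of $L$ and $\gamma_0$.*

By (iii), nondegeneracy is an open condition. It holds, for example, near every model satisfying (A1) in which $X$ and $Y$ are independent.

Differentiating (4) repeatedly produces more derivatives of $h_x$ than (A1) provides. We therefore differentiate $\Psi$ only on spaces of limited frequency $K\ge1$ and keep track of $K$. Define

$$[a]_K=|a|_\gamma+K|a|_{\gamma-1},\qquad \|e\|_{K,\infty}=\sup_x\,[e_x]_K,\qquad \|e\|_{K,1}=\int_{\mathcal X}[e_x]_K\,dx.\tag{5}$$

The term $K|a|_{\gamma-1}$ compares the distance by which the perturbation $a$ moves mass with the shortest wavelength $1/K$.

**Proposition 2.** *For $\gamma\in(0,1)$, $M\ge1$ and an integer $m\ge2$ there are $\eta,C>0$, not depending on $K$, with the following property. Let $g$ be $M$-regular, and let $\mathcal V\subset C^{m+5}(\mathcal Y)$ be a finite-dimensional space such that*

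$$\|\partial^\iota a\|_{C^\gamma(\mathcal Y)}\le MK^{|\iota|}\|a\|_{C^\gamma(\mathcal Y)},\qquad a\in\mathcal V,\quad |\iota|\le m+2.\tag{6}$$

*Then (4) has a solution for every $h$ in*

$$\mathcal U=\{h\in C(\mathcal X;\mathcal V):\|h-g\|_{K,\infty}<\eta\},$$

*and $\Psi$ is $m+1$ times continuously differentiable on $\mathcal U$. For $h\in\mathcal U$, directions in $C(\mathcal X;\mathcal V)$ and $1\le k\le m+1$,*

$$\sup_x|u^h_x-u^g_x|_{2+\gamma}+|\Psi(h)-\Psi(g)|_\gamma\le C\|h-g\|_{K,\infty},\tag{7}$$

$$\|\Psi(h)-\Psi(g)\|_H\le C\int\|h_x-g_x\|_H\,dx,\qquad \|D\Psi(h)[e]\|_H\le C\int\|e_x\|_H\,dx,\tag{8}$$

$$\|D^k\Psi(h)[e_1,\dots,e_k]\|_H\le CK^{-1}\|e_1\|_{K,1}\prod_{l=2}^k\|e_l\|_{K,\infty}.\tag{9}$$

In (9) one direction, which by symmetry may be any of them, is only integrated over $x$. This is why estimation errors at different predictor levels average out.

## 3. Empirical Wasserstein-Fréchet integrals and minimax rates

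### 3.1. Preliminaries

We observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with density $g\in\mathcal G$ and study

$$R_n=\inf_{\hat\nu}\sup_{g\in\mathcal G}E\,d_{\mathcal W}^2(\hat\nu,\nu^*).$$

Fix a target exponent $\kappa$ with $0<\kappa\le\kappa_0$ and $\kappa<\kappa_X$. Put

$$\tau=\frac{\kappa}{1+\beta},\qquad \zeta=\min\Big\{\frac1{2+q}-\tau,\ \frac{1-d\tau}{2+q}\Big\}>0,\qquad m=\lceil1/\zeta\rceil,\qquad J=\lfloor\tau\log_2n\rfloor.$$

On $\mathcal X$ and $\mathcal Y$ take the orthonormal wavelet bases of Cohen, Daubechies and Vial (1993), with regularity and number of vanishing moments exceeding $\max(s,\beta,m+5)$. Level $0$ consists of the coarsest scaling functions. Let $\Pi_j$ be the projection onto level $j$ in $y$, and let $P_j=\sum_{l\le j}\Pi_l$.

A *block* $\lambda=(i,j)$ is the span of the products of level $i$ in $x$ and level $j$ in $y$, and $h^\lambda$ is the projection of $h$ onto it. We use the blocks in $\Lambda=\{(i,j):2^{is}\le n,\ j\le J\}$. Each has a frequency exponent and an amplitude exponent,

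$$t_\lambda=\frac{j}{\log_2n},\qquad \alpha_\lambda=\max\Big\{\frac{is}{\log_2n},\ \beta t_\lambda,\ \frac{1-dt_\lambda}{2+q}\Big\}.\tag{10}$$

Split the data into subsamples $0,\dots,m$ of size $\lfloor n/(m+1)\rfloor$. Let $\hat g_l^\lambda$ be the unbiased estimate of $g^\lambda$ formed from the empirical wavelet coefficients of subsample $l$. The pilot $\tilde g$ is the sum of $\hat g_0^\lambda$ over those $\lambda\in\Lambda$ for which

$$\sigma_\lambda:=(2^{ip+jd}/n)^{1/2}\le\min(2^{-is},2^{-j\beta}).$$

### 3.2. Estimation of the Wasserstein-Fréchet integral for scatterplot data

For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)\in\Lambda^k$, write $t_l,\alpha_l$ for the exponents of $\lambda_l$ and set

$$B(\boldsymbol\lambda)=\sum_{l=1}^k(t_l+\alpha_l)-\max\big\{(k-1)\max_lt_l,\ (k-1-\beta)\tau\big\}.\tag{11}$$

We will see that the corresponding term in the Taylor expansion of $\Psi$ at $\tilde g$ has size at most about $n^{-B(\boldsymbol\lambda)}$. We estimate only the terms that may exceed the target accuracy. With the small constant $\delta>0$ of Lemma A.2, let

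$$\mathcal T_1=\Lambda,\qquad \mathcal T_k=\{\boldsymbol\lambda\in\Lambda^k:B(\boldsymbol\lambda)<\kappa+\delta\},\quad k\ge2,$$

and define

$$\hat\rho=\Psi(\tilde g)+\sum_{k=1}^m\frac1{k!}\sum_{\boldsymbol\lambda\in\mathcal T_k}D^k\Psi(\tilde g)\big[\hat g_1^{\lambda_1}-\tilde g^{\lambda_1},\dots,\hat g_k^{\lambda_k}-\tilde g^{\lambda_k}\big].\tag{12}$$

If $\tilde g$ is not positive or (4) has no solution for it, set $\hat\rho=1$. The estimator $\hat\nu$ is the projection of $\hat\rho$, in $\|\cdot\|_H$, onto the closed convex set of probability measures on $\mathcal Y$ with finite $H$ norm.

**Theorem 3.1.** *If $0<\kappa\le\kappa_0$ and $\kappa<\kappa_X$, then*

$$\sup_{g\in\mathcal G}E\,d_{\mathcal W}^2(\hat\nu,\nu^*)\lesssim n^{-2\kappa}+r_n.$$

### 3.3. Lower bounds and the minimax exponent

**Theorem 3.2.** *For every $\epsilon>0$,*

$$R_n\gtrsim r_n+n^{-2\kappa_1-\epsilon}.$$

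*If $\beta>1$, then also*

$$R_n\gtrsim n^{-2\kappa_2}+n^{-2\kappa_3}.$$

*These bounds hold even when $X$ is known to be uniform.*

The three exponents that involve $X$ have different sources.

- For $\kappa_1$, small displacements that vary with $x$ smooth out fine features of the conditional distributions, by an amount that the data cannot reveal.
- For $\kappa_2$, a displacement is correlated across $x$ with a fine pattern in $y$. Neither shows in the marginal, but their product shows in $\nu^*$.
- For $\kappa_3$, a fine pattern interacts with itself.

Combining the two theorems gives the main result.

**Theorem 3.3.** *For all $p,d\ge1$ and $s,\beta>0$, the minimax risk over the class defined by (A1) and (A2) satisfies*

$$\lim_{n\to\infty}\frac{\log R_n}{\log n}=-2\min(\kappa_0,\kappa_X).$$

*If $\kappa_0<\kappa_X$, then $R_n\asymp r_n$. If $\kappa_0>\kappa_X$, then $R_n/r_n$ grows at least as a power of $n$.*

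**Example 1.** For Lipschitz densities, $s=\beta=1$, we obtain

$$R_n=n^{-4/(2+\max(2,d,p))+o(1)}.$$

The two dimensions enter through their maximum rather than their sum, and $R_n\asymp r_n$ whenever $p<\max(2,d)$. The setting of Theorem 3.1 of Gajardo, Müller and Zhou (2025) is contained in the case $p=d=1$, where the rate improves from $n^{-2/3}$ to $n^{-1}$. Their analysis of height and weight against age has $p=1$ and $d=2$, for which $R_n\asymp n^{-1}\log n$.

**Example 2.** Let $d=1$ and $\beta=s$, so that only (A1) is needed. The parametric rate $R_n\asymp n^{-1}$ holds if

$$s>\max\Big\{\sqrt{p/2},\ \frac{p+1}4\Big\},$$

and it fails if the strict inequality is reversed. This threshold exceeds the familiar $p/4$ for quadratic functionals of a regression function.

**Example 3.** All five regimes occur already for $\beta=s$. In each row below, the minimum is attained only by the stated exponent.

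| $d$ | $p$ | $s$ | $\min(\kappa_0,\kappa_X)$ |
|---|---|---|---|
| 1 | 1 | 1 | $\kappa_0=1/2$ |
| 3 | 1 | 1 | $\kappa_0=2/5$ |
| 1 | 3 | 1 | $\kappa_1=2/5$ |
| 1 | 8 | 2 | $\kappa_2=8/17$ |
| 10 | 30 | 3 | $\kappa_3=7/31$ |

## 4. Discussion

Theorem 3.3 identifies when the Wasserstein-Fréchet integral can replace the classical marginal at no cost in rate, apart from the boundary case $\kappa_0=\kappa_X$. It also gives the exponent of the cost when there is one. For $\beta\le1$, the response and the predictor impose separate limits. For $\beta>1$ they can interact, through $\kappa_2$ and $\kappa_3$.

Several questions remain. When $\kappa_X\le\kappa_0$, our bounds agree only up to a factor $n^{o(1)}$. The estimator uses $s$ and $\beta$, and we make no claim about its computational cost. Condition (A1) makes the density of $X$ as smooth in $x$ as the conditional densities, and rougher designs may lead to other exponents. Finally, for $d\ge2$ the upper bound depends on (A2), and we do not determine the rate without it.

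## Appendix A: Proofs of theorems and ancillary results

### A.1. Proof of Propositions 1 and 2

The linearization of (4) has the form

$$\operatorname{div}(A_x\nabla v_x)-\pi(x)r=a_x,\qquad\int_{\mathcal X}\pi(x)v_x\,dx=w.\tag{13}$$

The unknowns $v_x,r$ and the data $a_x,w$ are even and have mean zero. For potentials we use the norm $[v]_K'=|v|_{2+\gamma}+K|v|_{1+\gamma}$.

**Lemma A.1.** *Let $\pi$ be continuous with values in $[1/M,M]$. Let $A_x$ be a continuous family of symmetric matrix fields in $C^\gamma(\mathbb T)$ with $A_x\ge I/M$, $|A_x|_\gamma\le M$, and $A_x(Rz)=RA_x(z)R$ for the coordinate reflections $R$. The following hold with constants depending only on $M,\gamma,d$.*

*(i) Solutions of (13) satisfy*

$$\|r\|_H\lesssim\int\|a_x\|_H\,dx+\|w\|_{H^1},\qquad \|v_x\|_{H^1}\lesssim\|a_x\|_H+\|r\|_H.$$

*(ii) Suppose that the distributional divergence of $A_x$ is a bounded field $b_x$, whose restriction to $\mathcal Y$ is continuous in $x$ with values in $C^\gamma(\mathcal Y)$ and has norm at most $MK$. Then for $a\in C(\mathcal X;C^\gamma)$ and $w\in C^{2+\gamma}$ there is a unique solution in $C(\mathcal X;C^{2+\gamma})\times C^\gamma$, and for every $x$,*

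$$[v_x]_K'+[r]_K\lesssim[a_x]_K+\|a\|_{K,1}+[w]'_K.$$

*Proof.* (i) For even functions, $\|\cdot\|_H$ is equivalent to the $H^{-1}(\mathbb T)$ norm. On mean-zero functions, the operators $G_x=(-\operatorname{div}A_x\nabla)^{-1}:H^{-1}\to H^1$ are uniformly bounded and coercive. Hence so is $\bar G=\int\pi^2G_x\,dx$. The claim follows from

$$v_x=-G_x(a_x+\pi(x)r),\qquad \bar Gr=-w-\int\pi G_xa_x\,dx.$$

(ii) We treat two cases together. For $t=\gamma-1$ let $\mathcal L_xv=\operatorname{div}(A_x\nabla v)$, and for $t=\gamma$ let $\mathcal L_xv=A_x:\nabla^2v$. Suppose that $v\in C(\mathcal X;C^{t+2})$, $\mathcal L_xv_x-\pi r=a_x$ and $\int\pi v_x\,dx=w$, with no conditions on means or parity. We claim that

$$|v_x|_{t+2}+|r|_t\lesssim Z(x)+\int Z,\qquad Z(x)=|a_x|_t+|w|_{t+2}+\|v_x\|_{L^2}.\tag{14}$$

It suffices to bound $v_x$, since the equation then bounds $r$.

First let each $A_x$ be constant on $\mathbb T$, and put $m_x(\xi)=\xi^TA_x\xi$. The Fourier coefficients at $\xi\ne0$ satisfy

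$$\hat r=-\Big(\int\frac{\pi^2}{m_x}dx\Big)^{-1}\Big(\hat w+\int\frac{\pi\hat a_x}{m_x}dx\Big),\qquad \hat v_x=-\frac{\hat a_x+\pi\hat r}{m_x}.$$

The multipliers $1/m_x$ and $(\int\pi^2/m_x\,dx)^{-1}$ are homogeneous of degrees $-2$ and $2$, and their derivatives of each order are uniformly bounded on the unit sphere. They therefore map $B^t_{\infty,\infty}$ to $B^{t+2}_{\infty,\infty}$ and back, respectively (Schmeisser and Triebel, 1987). The mean of $v_x$ is controlled by $\|v_x\|_{L^2}$. This proves (14) for constant coefficients.

In general, take a smooth cutoff $\chi$ that equals one on the ball of radius $\theta$ about $z_0$ and vanishes outside the doubled ball. Let $\mathcal L_x^0$ have the coefficients $A_x(z_0)$. The pair $(\chi v,\chi r)$ solves the system for $\mathcal L_x^0$ with data $\chi a_x+E_x$ and $\chi w$, where $E_x=\mathcal L_x^0(\chi v_x)-\chi\mathcal L_xv_x$.

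The leading part of $E_x$ is $\operatorname{div}\{\chi(A_x(z_0)-A_x)\nabla v_x\}$ in the first case and $\chi(A_x(z_0)-A_x):\nabla^2v_x$ in the second. Consequently

$$|E_x|_t\le C\theta^\gamma|v_x|_{t+2}+C_\theta\|v_x\|_{C^{t+2-\gamma}}.$$

Moreover, for every $\epsilon>0$,

$$|v|_{t+2}\le C\sup_{z_0}|\chi v|_{t+2}+C_\theta\|v\|_{C^{t+2-\gamma}},\qquad \|v\|_{C^{t+2-\gamma}}\le\epsilon|v|_{t+2}+C_\epsilon\|v\|_{L^2}.$$

Apply the constant-coefficient bound, and choose first $\theta$ and then $\epsilon$ small. This gives

$$|v_x|_{t+2}\le\frac14\Big(|v_x|_{t+2}+\int|v_{x'}|_{t+2}\,dx'\Big)+C\Big(Z(x)+\int Z\Big).$$

Integrating over $x$ and substituting back proves (14).

Now let $(v,r)$ solve (13). Part (i) and (14) with $t=\gamma-1$ bound $K|v_x|_{1+\gamma}+K|r|_{\gamma-1}$ as required. Next apply (14) with $t=\gamma$ and data $a_x-b_x\cdot\nabla v_x$. The function $b_x\cdot\nabla v_x$ is even, so $|b_x\cdot\nabla v_x|_\gamma\lesssim K|v_x|_{1+\gamma}$. This gives the asserted estimate.

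The estimate holds uniformly along the segment from $I$ to $A_x$, and for $A_x=I$ the Fourier formulas give a solution. Existence follows from the method of continuity (Gilbarg and Trudinger, 2001, Theorem 5.2). □

*Proof of Proposition 1(i) and (ii).* (i) Let $\phi_x^*$ be the convex conjugate of $|z|^2/2+u_x(z)$. Then

$$\tfrac12|y-z|^2\ge\tfrac12|y|^2-\phi_x^*(y)-u_x(z),$$

with equality exactly when $y=S_x(z)$. Integrate against an optimal coupling of $\nu(x)$ and a candidate $\nu$, and then against $\pi_h(x)\,dx$. Since $\int\pi_hu_x\,dx=0$, the resulting lower bound does not depend on $\nu$. It is attained exactly when $S_x$ pushes $\nu$ to $\nu(x)$ for almost all $x$, that is, when $\nu$ has density $\rho$. Uniqueness of optimal maps then shows that $u$ is unique.

(ii) We use the following theorem of Cordero-Erausquin (1999), which builds on Caffarelli's regularity theory; see Manole et al. (2024) for its uniform form. Let two densities on $\mathbb T$ be bounded below and bounded in $C^{\gamma_0}$. Then there is a unique mean-zero periodic $u$ such that $|z|^2/2+u$ is convex and $\mathrm{id}+\nabla u$ pushes the first density to the second. Moreover, $\|u\|_{C^{2+\gamma_0}}$ is bounded in terms of those bounds.

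Apply this to the normalized even extensions of $\rho$ and $g_x$, a reflection device also used by Jhaveri (2019). By uniqueness $u_x$ is even, so $S_x$ restricts to the optimal map on $\mathcal Y$. Its Monge-Ampère equation is the first equation of (4), which also gives a lower bound for $\nabla S_x$. Compactness and uniqueness show that $x\mapsto u_x$ is continuous in $C^{2+\gamma}$.

Finally let $\bar S=\int\pi_gS_x\,dx$. The value of the objective in (1) at $\bar S\#\nu^*$ is at most

$$\iint|S_x-\bar S|^2\rho\,\pi_g=\iint|S_x-\mathrm{id}|^2\rho\,\pi_g-\int|\bar S-\mathrm{id}|^2\rho.$$

Optimality of $\nu^*$ forces $\bar S=\mathrm{id}$, which is the last equation of (4). □

*Proof of Proposition 2.* Write $\mathcal N(a,u)=a(S)\det\nabla S$, where $S=\mathrm{id}+\nabla u$, and

$$\mathcal F(h,u,\rho)=\Big(\big(\mathcal N(h_x,u_x)-\pi_h(x)\rho\big)_x,\ \int\pi_hu_x\,dx\Big),\qquad\int_{\mathcal Y}\rho=1.$$

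Both components are even and have mean zero. We work where $h_x$, $u_x$ and $\rho$ are within a small fixed distance of $g_x$, $u_x^g$ and $\Psi(g)$, in $|\cdot|_\gamma$, $|\cdot|_{2+\gamma}$ and $|\cdot|_\gamma$ respectively. For $h\in C(\mathcal X;\mathcal V)$, the map $\mathcal F$ is $m+2$ times continuously differentiable there.

*Step 1: derivatives of $\mathcal F$.* If $a=c+\operatorname{div}F$, a change of variables gives

$$\mathcal N(a,u)=c\det\nabla S+\operatorname{div}\{\operatorname{cof}(\nabla S)F(S)\}.$$

Hence $[\mathcal N(a,u)]_K\lesssim[a]_K$ for every $a\in C^\gamma$. The same change of variables gives $\|\mathcal N(a,u)\|_H\lesssim\|a\|_H$.

Let $a\in\mathcal V$. Its even extension is Lipschitz and $\operatorname{cof}\nabla S$ is divergence free, so on $\mathbb T$

$$\partial_u\mathcal N(a,u)[v]=\operatorname{div}\{a(S)\operatorname{cof}(\nabla S)\nabla v\}.\tag{15}$$

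We claim that, for $1\le k\le m+2$,

$$\big[\partial_u^k\mathcal N(a,u)[v_1,\dots,v_k]\big]_K\lesssim|a|_\gamma\prod_l[v_l]'_K.\tag{16}$$

A derivative in direction $v_l$ falls either on $a(S)$ or on a polynomial in $\nabla S$. In the first case it costs a factor $K|v_l|_{1+\gamma}$, by (6). In the second it costs $|v_l|_{2+\gamma}$. This bounds the $|\cdot|_\gamma$ norm in (16).

For the other part of the norm, differentiate the field inside the divergence in (15), with $v=v_1$. The derivatives of $a(S)$ with respect to $u$ are even scalar functions, so their Hölder norms on $\mathbb T$ and on $\mathcal Y$ are equivalent. The differentiated field therefore has $C^\gamma(\mathbb T)$ norm at most $C|a|_\gamma|v_1|_{1+\gamma}\prod_{l\ge2}[v_l]'_K$. Multiplying by $K$ completes the proof of (16).

The map $\mathcal N$ is linear in $a$. The remaining terms of $\mathcal F$ are bilinear, and $K|\pi_e(x)|\lesssim[e_x]_K$. All these bounds hold pointwise in $x$.

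Extend the norms $\|\cdot\|_{K,\infty}$ and $\|\cdot\|_{K,1}$ to tuples by summing over components, using $[\cdot]'_K$ for potentials. We have shown that the derivatives of $\mathcal F$ of orders $1,\dots,m+2$ are bounded, uniformly in $K$, in two senses:

- when the value and all arguments are measured in $\|\cdot\|_{K,\infty}$;
- when the value and any one argument are instead measured in $\|\cdot\|_{K,1}$.

*Step 2: solving (4).* By (15), the derivative of $\mathcal F$ in $(u,\rho)$ is the operator in (13), with

$$\pi=\pi_h,\qquad A_x=h_x(S_x)\operatorname{cof}\nabla S_x,\qquad b_x=\det(\nabla S_x)\nabla h_x(S_x).$$

By (6), Lemma A.1(ii) applies. The inverse of this derivative is thus bounded in both norms, uniformly in $K$.

Since $\mathcal F$ is linear in $h$ and vanishes at $(g,u^g,\Psi(g))$,

$$\|\mathcal F(h,u^g,\Psi(g))\|_{K,\infty}\lesssim\|h-g\|_{K,\infty}.$$

The second derivative of $\mathcal F$ is uniformly bounded. For small $\eta$, the Newton-Kantorovich theorem therefore gives a zero $U(h)=(u^h,\Psi(h))$ satisfying (7). By the implicit function theorem and uniqueness, $U$ is $m+1$ times continuously differentiable.

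*Step 3: derivatives of $\Psi$.* Differentiate $\mathcal F(h,U(h))=0$ in the directions $e_1,\dots,e_k$. This expresses $D^kU[e_1,\dots,e_k]$ as the inverse from Step 2 applied to a finite sum. Each summand is a derivative of $\mathcal F$ evaluated at some of the $e_l$ and at lower derivatives of $U$, and each $e_l$ occurs in exactly one argument. Induction on $k$ gives

$$\|D^kU[e_1,\dots,e_k]\|_{K,\infty}\lesssim\prod_l\|e_l\|_{K,\infty},\qquad \|D^kU[e_1,\dots,e_k]\|_{K,1}\lesssim\|e_1\|_{K,1}\prod_{l\ge2}\|e_l\|_{K,\infty}.$$

Since $\|\cdot\|_H\lesssim K^{-1}[\cdot]_K$, this proves (9).

The first derivative $DU(h)[e]$ solves (13) with

$$a_x=\pi_e(x)\Psi(h)-\mathcal N(e_x,u_x^h),\qquad w=-\int\pi_eu_x^h\,dx.$$

For $e=h-g$, the difference $U(h)-U(g)$ also solves (13). The data are the same with $U(g)$ in place of $U(h)$, and the matrix $A_x$ of Step 2 is averaged along the segment from $u^g$ to $u^h$. Lemma A.1(i) now gives both bounds in (8). □

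We next record standard properties of the wavelet bases (Giné and Nickl, 2016, Chapter 4). For $a$ in the range of $\Pi_j$,

$$|a|_\gamma\lesssim2^{j\gamma}\|a\|_\infty,\qquad|a|_{\gamma-1}\lesssim2^{j(\gamma-1)}\|a\|_\infty,\qquad\|a\|_H\lesssim2^{-j}\|a\|_{L^2}.\tag{17}$$

For the middle bound, note that wavelets of level $j\ge1$ and their reflections have mean zero and supports of diameter $O(2^{-j})$. The $l$th Littlewood-Paley piece of $a$ is therefore $O(\min(1,2^{l-j})\|a\|_\infty)$. The range $\mathcal V_j$ of $P_j$ satisfies (6) with $K=2^j$. Under (A1),

$$\|\Pi_jg\|_\infty\lesssim2^{-j\beta},\qquad\|g^{(i,j)}\|_\infty\lesssim\min(2^{-is},2^{-j\beta}).$$

*Proof of Proposition 1(iii).* Fix $\gamma<\gamma_0$, so that $g\in\mathcal G$ is $M$-regular, and let $g'$ satisfy (A1). By (17),

$$\|P_{j_1}g'-g\|_{2^{j_1},\infty}+\sum_{j>j_1}\|\Pi_jg'\|_{2^j,\infty}\le C2^{-j_1(\beta-\gamma)}+C_{j_1}\|g'-g\|_\infty.$$

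The right side is arbitrarily small if $j_1$ is large and then $g'$ is close enough to $g$. Apply Proposition 2, with constant $2M$, to pass from $g$ to $P_{j_1}g'$ and then from each $P_{j-1}g'$ to $P_jg'$. By (7), all these functions remain $2M$-regular, and their solutions converge in $C(\mathcal X;C^{2+\gamma})\times C^\gamma$. The limit solves (4) for $g'$, which gives (A2) with exponent $\gamma$. □

### A.2. Proof of the upper bound

Every $\lambda\in\Lambda$ satisfies

$$0\le t_\lambda\le\tau,\qquad\alpha_\lambda\ge\beta t_\lambda,\qquad t_\lambda+\alpha_\lambda\ge\tau+\zeta.\tag{18}$$

The last bound holds because the affine function $t+(1-dt)/(2+q)$ is at least $\tau+\zeta$ at $t=0$ and at $t=\tau$.

Along with the bias exponent (11), we use the variance exponent

$$V(\boldsymbol\lambda)=B(\boldsymbol\lambda)-\sum_l\alpha_l+\frac12\sum_l(1-q\alpha_l-dt_l)+\frac q2\max_l\alpha_l.$$

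Write $\boldsymbol\lambda_I$ for the subtuple indexed by $I$. The next lemma will show that every term too large to omit can be estimated accurately. The exponents (2) arise here.

**Lemma A.2.** *There is a $\delta\in(0,\zeta]$, not depending on $n$, with the following property. If $2\le k\le m$, $\boldsymbol\lambda\in\Lambda^k$ and $B(\boldsymbol\lambda)<\kappa+\delta$, then for every nonempty $I\subset\{1,\dots,k\}$,*

$$B(\boldsymbol\lambda)-B(\boldsymbol\lambda_I)+V(\boldsymbol\lambda_I)\ge\kappa+\delta.$$

*Proof.* The conditions on $\kappa$ give $\tau(2\beta+\max(d,2))\le1$ and $\tau(2+q)<1$. They also give

$$\kappa(4+q)<4,\qquad\kappa(2\beta+d+q\beta/2)<1+2\beta.\tag{19}$$

For $\beta>1$, these follow from $\kappa<\kappa_2$ and $\kappa<\kappa_3$. For $\beta\le1$, they follow from $2\kappa\le1$, $\kappa(2+q)<1+\beta\le2$ and $\kappa(2\beta+d)\le1+\beta$.

*Step 1: appending a block does not decrease $B$.* For a tuple of length $k$, let $\Sigma=\sum_l(t_l+\alpha_l)$ and $t_*=\max_lt_l$. Then $B=\min(B',B'')$, where

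$$B'=\Sigma-(k-1)t_*,\qquad B''=\Sigma-(k-1-\beta)\tau\ge\kappa+k\zeta.$$

Append a block with exponents $(t,\alpha)$. By (18), $B''$ increases by at least $\zeta$, and so does $B'$ if $t\le t_*$. If $t>t_*$, the new value of $B'$ is

$$\Sigma+\alpha-(k-1)t\ \ge\ \Sigma-(k-1-\beta)t\ \ge\ \min(\Sigma,B'')\ \ge\ B.$$

When $k=1$, this new value equals $B+\alpha\ge B+\zeta$.

If $|I|=1$, it follows that $B(\boldsymbol\lambda)-B(\boldsymbol\lambda_I)\ge\zeta$. Also $2V(\boldsymbol\lambda_I)=1-(d-2)t\ge2\kappa$, where $t$ is the frequency exponent of the block. This settles the case $|I|=1$.

*Step 2: reduction to two variables.* Now write $|I|=k+1$ with $1\le k<m$. By Step 1 it suffices to show that $V(\boldsymbol\lambda_I)\ge\kappa+\delta$. We know that $B(\boldsymbol\lambda_I)<\kappa+\delta$, and hence $B(\boldsymbol\lambda_I)=B'(\boldsymbol\lambda_I)$.

Let $t_0$ be the largest $t_l$ with $l\in I$, and let $\bar t$ be the mean of the other $k$. Put

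$$W=\kappa+(k-1)t_0-k\bar t.$$

Then $A=\sum_{l\in I}\alpha_l<W+\delta$, and $\max_{l\in I}\alpha_l\ge\max\{A/(k+1),\beta t_0\}$. Substituting in the definition of $V$ gives

$$2V(\boldsymbol\lambda_I)-2\kappa\ge k+1-\Gamma-q\delta,\qquad \Gamma=2W+d(t_0+k\bar t)+q\min\Big\{\frac{kW}{k+1},\ W-\beta t_0\Big\}.$$

Only finitely many $k$ are involved. It is therefore enough to prove that $\Gamma<k+1$ on the compact triangle $0\le\bar t\le t_0\le\tau$.

*Step 3: the extreme points.* The function $\Gamma$ is affine on each side of the line $W=(k+1)\beta t_0$. Four cases remain.

(a) On the edge $t_0=\tau$ we have $W=\beta\tau+k(\tau-\bar t)$. Hence

$$\Gamma\le(2\beta+d)\tau+k\{(2+q)(\tau-\bar t)+d\bar t\}<1+k.$$

(b) At the origin, by (19),

$$\Gamma=\kappa\Big(2+\frac{qk}{k+1}\Big)\le\frac{(k+1)\kappa(4+q)}4<k+1.$$

(c) The line meets the edge $\bar t=t_0$ at $t_0=\kappa/\{1+(k+1)\beta\}$. There $\Gamma=t_0\{(k+1)(2\beta+d)+kq\beta\}$. By (19), which includes $\kappa q<4$,

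$$\kappa\Big(2\beta+d+\frac{kq\beta}{k+1}\Big)<1+2\beta+\kappa q\beta\,\frac{k-1}{2(k+1)}\le1+(k+1)\beta.$$

Thus $\Gamma<k+1$.

(d) The line meets the edge $\bar t=0$ at a point with $t_0<\tau$ only if $\beta>1$. At that point

$$t_0=\frac{\kappa}{1+\beta+k(\beta-1)},\qquad\Gamma=t_0\{2\beta+d+k\beta(2+q)\}.$$

For $\beta>1$ we have $\kappa\beta(2+q)\le\beta\min(1+\beta,4)\le5\beta-3$. Together with $\kappa<\kappa_2$, this gives

$$\begin{aligned}\kappa\{2\beta+d+k\beta(2+q)\}&<4\beta+(k-1)(5\beta-3)\\&\le4\beta+(k-1)\{2\beta+(k+1)(\beta-1)\}\\&=(k+1)\{1+\beta+k(\beta-1)\}.\end{aligned}$$

Again $\Gamma<k+1$. □

*Proof of Theorem 3.1.* Let $\gamma<\gamma_0$ be small. We write $a\lessapprox b$ if $a\le C_\gamma n^{c\gamma}b$, where $c$ does not depend on $\gamma$. This notation absorbs powers of $\log n$, including the number of tuples in $\Lambda^k$. All bounds are uniform over $\mathcal G$, and we may assume that $n$ is large. Put $g^\Lambda=\sum_{\lambda\in\Lambda}g^\lambda$ and $e=g^\Lambda-\tilde g$.

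*Step 1: the pilot.* The blocks used in $\tilde g$ have $2^{ip+jd}\le n$. By Bernstein's inequality, with probability at least $1-1/n$ all of them satisfy $\|\hat g_0^\lambda-g^\lambda\|_\infty\lesssim\sigma_\lambda\log n$. The complementary event contributes $O(1/n)$ to the risk. We condition on a subsample $0$ in the good event.

Since

$$\min(2^{-is},\sigma_\lambda)\le(2^{-is})^{q/(2+q)}\sigma_\lambda^{2/(2+q)}=n^{-(1-dt_\lambda)/(2+q)},$$

we have, for all $\lambda\in\Lambda$ and $j\le J$,

$$\|e^\lambda\|_\infty\lessapprox n^{-\alpha_\lambda},\qquad\|\Pi_j\tilde g\|_\infty\lessapprox2^{-j\beta},\qquad\sigma_\lambda^2\le n^{q\alpha_\lambda+dt_\lambda-1}.\tag{20}$$

By (17) and (18), $\|e^\lambda\|_{2^J,\infty}\lessapprox n^{-\zeta}$. For $j\le J$ we have $\|\Pi_j(g-g^\Lambda)\|_\infty\lesssim1/n$, so that $\|\Pi_j(g-g^\Lambda)\|_{2^J,\infty}\lessapprox n^{\tau-1}\le n^{-\zeta}$. Finally,

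$$\|g-P_{j-1}g\|_{2^j,\infty}+\|g-P_jg\|_{2^j,\infty}\lesssim2^{-j(\beta-\gamma)}.$$

Let $\mathcal U_j$ be the convex set of Proposition 2 for $\mathcal V=\mathcal V_j$ and $K=2^j$. For small $\gamma$, these bounds give a constant $j_0$ such that $P_{j-1}\tilde g$ and $P_j\tilde g$ lie in $\mathcal U_j$ for $j_0\le j\le J$. They also give $g^\Lambda\in\mathcal U_J$.

*Step 2: derivatives at the pilot.* Let $k\le m$, and let $f_l$ belong to the block $\lambda_l=(i_l,j_l)$. We claim that

$$\|D^k\Psi(\tilde g)[f_1,\dots,f_k]\|_H\lessapprox n^{-B(\boldsymbol\lambda)+\sum_l\alpha_l}\int\|f_{1,x}\|_\infty\,dx\ \prod_{l\ge2}\|f_l\|_\infty.\tag{21}$$

Put $j_*=\max(j_0,j_1,\dots,j_k)$ and $\mathbf f=(f_1,\dots,f_k)$. Then

$$D^k\Psi(\tilde g)[\mathbf f]=D^k\Psi(P_{j_*}\tilde g)[\mathbf f]+\sum_{j=j_*+1}^J\int_0^1D^{k+1}\Psi(P_{j-1}\tilde g+\theta\,\Pi_j\tilde g)[\mathbf f,\Pi_j\tilde g]\,d\theta.$$

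Apply (9) with $K=2^{j_*}$ to the first term and with $K=2^j$ to the $j$th summand. By (17), $[f_{l,x}]_{2^j}\lessapprox2^{j-j_l}\|f_{l,x}\|_\infty$ for $j\ge j_l$. Using (20), the total coefficient of the norms in (21) is

$$\lessapprox\Big(2^{(k-1)j_*}+\sum_{j=j_*+1}^J2^{(k-1-\beta)j}\Big)\prod_l2^{-j_l}\lessapprox n^{-B(\boldsymbol\lambda)+\sum_l\alpha_l}.$$

This proves (21).

*Step 3: bias.* By (8) and (17),

$$\|\Psi(g^\Lambda)-\Psi(g)\|_H\lesssim2^{-J(1+\beta)}+n^{-1}\lesssim n^{-\kappa}.$$

Expand $\Psi(g^\Lambda)=\Psi(\tilde g+e)$ to order $m$. By (9), the remainder is $\lessapprox n^{-(m+1)\zeta}\le n^{-1-\zeta}$.

The subsamples are independent. The conditional mean of $\hat\rho$ is therefore this Taylor polynomial with the tuples outside $\mathcal T_k$ omitted. By (20) and (21), each omitted term is $\lessapprox n^{-B(\boldsymbol\lambda)}\le n^{-\kappa-\delta}$.

*Step 4: variance.* Let $\xi_l=\sum_{\lambda\in\Lambda}(\hat g_l^\lambda-g^\lambda)$. Since $g\le L$, the coefficients of $\xi_l$ in any orthonormal system have covariance matrix at most $(C/n)I$. Let $T$ be a linear map into a Hilbert space, let $(\psi_\mu)$ be an orthonormal basis of the range of $\xi_l$, and let $\varepsilon_\mu$ be independent random signs. Then

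$$E\|T\xi_l\|^2\le\frac Cn\sum_\mu\|T\psi_\mu\|^2=\frac Cn\,E\Big\|T\sum_\mu\varepsilon_\mu\psi_\mu\Big\|^2.\tag{22}$$

The same holds for each block $\xi_l^\lambda$. No restriction on the dimension of the block is needed.

For the linear term of (12), use the basis $\phi\otimes\psi$, where $\phi$ runs over the finest scaling functions in $x$ and $\psi$ over the wavelets in $y$ of level at most $J$. Since $\sum_\phi\|\phi\|_{L^1}^2\lesssim1$, the bounds (8), (17) and (22) give

$$E\|D\Psi(\tilde g)[\xi_1]\|_H^2\lesssim n^{-1}\sum_{j\le J}2^{j(d-2)}\lesssim r_n.$$

Now let $k\ge2$ and $\boldsymbol\lambda\in\mathcal T_k$. The $l$th argument in (12) is $e^{\lambda_l}+\xi_l^{\lambda_l}$. After centering, the term is a sum over nonempty sets $I$ of terms $T_I$, which have argument $\xi_l^{\lambda_l}$ for $l\in I$ and $e^{\lambda_l}$ otherwise. Choose $l_*\in I$ with the largest $\alpha_l$, and apply (22) successively to the independent arguments in $I$.

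- For $l\in I\setminus\{l_*\}$, use random signs over the whole block. Every signed sum has supremum norm $O(2^{(i_lp+j_ld)/2})$. In (21), such an argument therefore contributes a factor $O(\sigma_{\lambda_l}^2)$ to the second moment.
- For $l=l_*$, keep the sum over the wavelets $\phi$ in $x$, use random signs only in $y$, and put this argument in the first position of (21). It contributes a factor of order $n^{-1}2^{j_{l_*}d}\sum_\phi\|\phi\|_{L^1}^2\lesssim n^{dt_{l_*}-1}$.

By (20) and Lemma A.2,

$$\begin{aligned}(E\|T_I\|_H^2)^{1/2}&\lessapprox n^{-B(\boldsymbol\lambda)}\,n^{-q\alpha_{l_*}/2}\prod_{l\in I}n^{\alpha_l+(q\alpha_l+dt_l-1)/2}\\&=n^{-B(\boldsymbol\lambda)+B(\boldsymbol\lambda_I)-V(\boldsymbol\lambda_I)}\le n^{-\kappa-\delta}.\end{aligned}$$

*Step 5: conclusion.* Choose $\gamma$ so small that all factors $n^{c\gamma}$ above are at most $n^{\delta/2}$. Then

$$E\|\hat\rho-\Psi(g)\|_H^2\lesssim n^{-2\kappa}+r_n,$$

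and the projection that defines $\hat\nu$ does not increase this error. Peyre (2018) proved that

$$d_{\mathcal W}(\hat\nu,\nu^*)\le2\sup\Big\{\int\varphi\,d(\hat\nu-\nu^*):\int|\nabla\varphi|^2d\nu^*\le1\Big\}.$$

By (A2) and the Poincaré inequality on $\mathcal Y$, the right side is at most $C\|\hat\nu-\nu^*\|_H$. □

### A.3. Proof of the lower bounds

Throughout, $X$ is uniform. We use the following form of Assouad's lemma (Tsybakov, 2009, Chapter 2). Let $\omega$ be uniform on a hypercube $\{0,1\}^{\mathcal I}$, and let the data have law $P_\omega$ given $\omega$. If $\mathrm{KL}(P_\omega,P_{\omega'})\le C$ for all neighbors $\omega,\omega'$, then every estimate of any coordinate of $\omega$ errs with probability at least $e^{-C}/4$.

Our priors act independently on disjoint boxes in $\mathcal X\times\mathcal Y$ and preserve the probability of each box. Given the box that contains each observation, the data in different boxes are independent. The Kullback-Leibler divergence and the total variation distance are therefore at most the sums of their values for single boxes. The next lemma bounds these.

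**Lemma A.3.** *Let $G,G'$ have mean zero under a probability measure $\mathsf Q$ and be bounded in absolute value by $\varepsilon\le1/2$. For a law $\varpi$ on $[-1,1]$, let $P(G,\varpi)$ be the law of the following sample. Draw $n'\sim\mathrm{Bin}(n,\upsilon)$ and an unobserved $\xi\sim\varpi$, and observe $n'$ independent points with $\mathsf Q$-density $1+\xi G$. Suppose that $n\upsilon\varepsilon^2\lesssim1$.*

*(i) If $\varpi$ is uniform on $\{-1,1\}$, then*

$$\mathrm{KL}(P(G,\varpi),P(G',\varpi))\lesssim(n\upsilon)^2\varepsilon^2\|G-G'\|^2_{L^2(\mathsf Q)}.$$

*(ii) If $\varpi_0$ and $\varpi_1$ have the same moments of all orders less than $k_0$, then*

$$\mathrm{TV}(P(G,\varpi_0),P(G,\varpi_1))\lesssim(n\upsilon\varepsilon^2)^{k_0/2}.$$

*Proof.* Given $n'$, the density of the sample is $\sum_{I\subset\{1,\dots,n'\}}E(\xi^{|I|})\prod_{i\in I}G(z_i)$. Terms with different $I$ are orthogonal in $L^2(\mathsf Q^{n'})$.

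(i) The squared $L^2$ distance between the two densities is at most

$$\sum_{k\ge2}\binom{n'}kk^2\varepsilon^{2k-2}\|G-G'\|^2\le2n'(n'-1)\varepsilon^2e^{n'\varepsilon^2}\|G-G'\|^2.$$

By the inequality between arithmetic and geometric means, each density is at least $(1-\varepsilon^2)^{n'/2}\ge e^{-n'\varepsilon^2}$. Now bound KL by $\chi^2$, and use $E\{n'(n'-1)e^{2n'\varepsilon^2}\}\lesssim(n\upsilon)^2$.

(ii) The squared $L^2$ distance is at most $4\sum_{k\ge k_0}\binom{n'}k\varepsilon^{2k}$, and $E\binom{n'}k\le(n\upsilon)^k/k!$. □

*Proof of Theorem 3.2.* Fix a nonzero $\chi\in C_c^\infty((0,1)^p)$ with $|\chi|\le1$ that is odd about the center of the cube. For an integer $N$, divide $\mathcal X$ into $N^p$ equal cells, and let $\chi_c(x)=\chi(Nx-c)$ be the copy of $\chi$ on cell $c$. Below, $c_0>0$ is a small constant.

*Step 1: the bound $r_n$ for $d\le2$.* For small $\epsilon>0$ let

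$$g_\omega(x,y)=\rho_\omega(y)=1+n^{-1/2}\sum_{k\in\{1,\dots,\lceil n^\epsilon\rceil\}^d}\omega_k\prod_i\cos(\pi k_iy_i).$$

These densities lie in $\mathcal G$ for large $n$, their integrals are $\rho_\omega$, and neighbors have $\mathrm{KL}\lesssim1$. For densities on $\mathcal Y$ bounded by $2$, the inequality of Loeper (2006) states that

$$\int\varphi\,(\rho-\rho')\le\sqrt2\,\|\nabla\varphi\|_{L^2(\mathcal Y)}\,d_{\mathcal W}(\rho,\rho').$$

Hence $d_{\mathcal W}^2(\rho_\omega,\rho_{\omega'})\gtrsim n^{-1}\sum_k|k|^{-2}1\{\omega_k\ne\omega_k'\}$. Apply Assouad's lemma to the $\omega$ for which $\rho_\omega$ is nearest to $\hat\nu$. This gives $R_n\gtrsim n^{-1}\sum_k|k|^{-2}\asymp r_n$.

*Step 2: a common reduction.* Fix a nonzero $b\in C_c^\infty((0,1)^d)$. For a large integer $K$, let $\mu\in\mathbb Z^d$ index the cubes $\mathcal Y_\mu=(\mu+[0,1]^d)/K$ contained in $[1/4,3/4]^d$. For $\varphi\in C_c^\infty((0,1)^d)$, put

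$$b_\mu(y)=K^{-2}b(Ky-\mu),\qquad\varphi_\mu(y)=K^{-1}\varphi(Ky-\mu),\qquad a=c_0K^{-\beta},\qquad N=\lceil K^{\beta/s}\rceil.$$

Fix also $\Phi\in C_c^\infty((0,1)^d)$ with $\Phi(y)=y_1$ on $[1/4,3/4]^d$. We use the densities $g_x=1+\Delta\Theta_x$, where $\Delta$ is the Laplacian in $y$ and $\Theta$ is one of

$$\begin{aligned}\text{(I)}\quad&\Theta_x=a\sum_\mu\omega_\mu b_\mu,\\ \text{(II)}\quad&\Theta_x=a\sum_c\xi_c\chi_c(x)\Big(\Phi+\sum_\mu\omega_\mu b_\mu\Big),\\ \text{(III)}\quad&\Theta_x=a\sum_{c,\mu}\xi_{c\mu}\chi_c(x)\,\omega_\mu b_\mu.\end{aligned}$$

The $\xi$'s are independent random signs, and $P_\omega$ is the law of the sample averaged over them. All these densities satisfy (A1) if $c_0$ is small.

Suppose that they lie in $\mathcal G$ and that neighbors have $\mathrm{KL}\lesssim1$. Suppose also that, for a nonrandom $\rho_0$ and some $\theta=\theta_n>0$,

$$\sum_\mu\Big|\int\varphi_\mu\,(\Psi(g)-\rho_0)-\omega_\mu\theta K^{-d}\Big|=o(\theta)\quad\text{uniformly in }\omega,\xi.\tag{23}$$

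Then $R_n\gtrsim\theta^2$. To see this, let $\hat\omega_\mu$ indicate whether $\int\varphi_\mu\,d\hat\nu-\int\varphi_\mu\rho_0$ exceeds $\theta K^{-d}/2$. All sums $\sum_\mu\pm\varphi_\mu$ are uniformly Lipschitz, so

$$\theta K^{-d}\sum_\mu1\{\hat\omega_\mu\ne\omega_\mu\}\lesssim d_{\mathcal W}(\hat\nu,\nu^*)+o(\theta).$$

By Assouad's lemma, the left side has expectation at least a constant times $\theta$. The same sums are bounded in $H^1$, so a remainder that is $o(\theta)$ in $\|\cdot\|_H$ does not affect (23).

*Step 3: the bound $r_n$ for $d\ge3$.* In family (I) we have $\Psi(g)=g_x$, so (A2) holds. Condition (23) holds with $\rho_0=1$, $\varphi=\Delta b$ and $\theta\asymp a/K$. Neighbors have $\mathrm{KL}\lesssim na^2K^{-d}$. Taking $K^{2\beta+d}\asymp n$ gives $R_n\gtrsim r_n$.

*Step 4: the second derivative at the uniform density.* Let $\beta>1$. The functions $\Delta\Phi$ and $\Delta b_\mu$ have disjoint supports, and together with the constants they span a space that satisfies (6). In families (II) and (III), $\|g-1\|_{K,\infty}\lesssim aK\to0$ for every $\gamma\in(0,1)$. Proposition 2 therefore applies at the uniform density. With $\gamma=\gamma_0$, (7) shows that (A2) holds for large $K$. From now on take $\gamma<\min(1/3,\beta-1)$.

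Consider a direction $e_x=\Delta\Theta_x$ in this space, with $\Theta_x$ compactly supported and $\int\Theta_x\,dx=0$. Then $\pi_e=0$, and linearizing (4) gives

$$D\Psi(1)[e]=0,\qquad\nabla u_x^{1+\epsilon e}=-\epsilon\nabla\Theta_x+O(\epsilon^2).$$

The marginal of $Y$ under $1+\epsilon e$ is uniform. Hence, for smooth $f$,

$$\iint f(z+\nabla u_x^{1+\epsilon e}(z))\,\Psi(1+\epsilon e)(z)\,dz\,dx=\int f.$$

Expand $f$ to second order. The term that is linear in $\nabla u_x$ vanishes by (4). Comparing the coefficients of $\epsilon^2$ and polarizing, we obtain

$$\int f\,D^2\Psi(1)[e,e']=-\iint\nabla^2f\,[\nabla\Theta_x,\nabla\Theta'_x]\,dy\,dx.\tag{24}$$

*Step 5: the exponent $\kappa_2$.* If $d>q\beta$, then $\kappa_2>2\beta/(2\beta+d)>\kappa_0$, and the bound follows from $R_n\gtrsim r_n$. Assume therefore that $d\le q\beta$. Use family (II) with $K^{4\beta+d+q\beta}\asymp n^2$.

Write $g=1+e^0+e^1$, where $e^0$ comes from $\Phi$ and $e^1$ from the $b_\mu$. Then $\|e^0\|_{K,\infty}\lesssim aK$ and $\|e^1\|_{K,\infty}\lesssim aK^\gamma$. Changing the sign of $\xi_c$ only reflects cell $c$, so $\rho_0=\Psi(1+e^0)$ is nonrandom.

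In $\Psi(g)-\rho_0=\int_0^1D\Psi(1+e^0+te^1)[e^1]\,dt$, expand the integrand about the uniform density. By (9),

$$\|\Psi(g)-\rho_0-D^2\Psi(1)[e^0,e^1]\|_H\lesssim a^2K^{2\gamma-1}+a^3K^{1+\gamma}=o(a^2).$$

With $\varphi=\partial_1b$, formula (24) gives

$$\int\varphi_\mu\,D^2\Psi(1)[e^0,e^1]=\omega_\mu a^2K^{-d}\int\chi^2\int|\nabla\partial_1b|^2.$$

Thus (23) holds with $\theta\asymp a^2\asymp n^{-\kappa_2}$.

Take as boxes the products of the cells with $\mathcal Y$. Then $\upsilon=N^{-p}\asymp K^{-q\beta}$ and $n\upsilon a^2\lesssim K^{(d-q\beta)/2}\le1$. By Lemma A.3(i), neighbors satisfy

$$\mathrm{KL}\lesssim N^p(n\upsilon)^2a^4K^{-d}\lesssim1.$$

Hence $R_n\gtrsim n^{-2\kappa_2}$.

*Step 6: the exponent $\kappa_3$.* Use family (III) with $K^{4\beta+2d+q\beta}\asymp n^2$. Now $e=g-1$ satisfies $\|e\|_{K,\infty}\lesssim aK^\gamma$. By (9),

$$\|\Psi(g)-1-\tfrac12D^2\Psi(1)[e,e]\|_H\lesssim a^3K^{3\gamma-1}=o(a^2/K).$$

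Choose $\varphi$ equal to $-|y|^2/2$ on a neighborhood of the support of $b$. By (24),

$$\int\varphi_\mu\,D^2\Psi(1)[e,e]=\omega_\mu a^2K^{-1-d}\int\chi^2\int|\nabla b|^2.$$

Thus (23) holds with $\rho_0=1$ and $\theta\asymp a^2/K\asymp n^{-\kappa_3}$.

Take as boxes the products of the cells with the cubes $\mathcal Y_\mu$. Then $\upsilon=N^{-p}K^{-d}$ and $n\upsilon a^2\lesssim K^{-q\beta/2}$. Neighbors differ on $N^p$ boxes, so Lemma A.3(i) gives

$$\mathrm{KL}\lesssim N^p(n\upsilon)^2a^4\lesssim1.$$

Hence $R_n\gtrsim n^{-2\kappa_3}$.

*Step 7: the exponent $\kappa_1$.* Let $\beta>0$ be arbitrary. It suffices to treat $d=1$. Indeed, appending independent uniform coordinates to $Y$ appends them to $\nu^*$, and projection onto a coordinate does not increase $d_{\mathcal W}$.

Fix $\epsilon>0$. Choose $\ell\asymp n^{-(1+\epsilon)/(2+q)}$ such that $1/(2\pi\ell)$ is an integer, and let $N=\lceil\ell^{-1/s}\rceil$. Put

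$$Q_0(t)=t+c_0\ell^{1+\beta}\sin(t/\ell),\qquad F_0=Q_0^{-1}.$$

For small $\varepsilon$, the inverse of $z\mapsto z+\varepsilon\sin z$ differs from the identity by a periodic function whose derivatives of each order are $O(\varepsilon)$. Rescaling gives $\|F_0'-1\|_{C^\beta}\lesssim c_0$.

Let $\Phi_0\in C_c^\infty(0,1)$ equal one on $[1/4,3/4]$. Define conditional distribution functions by

$$F(y\mid x)=F_0(y)+\ell\,\vartheta(x)\Phi_0(y),\qquad\vartheta=\sum_c\xi_c\chi_c,\qquad|\xi_c|\le c_0.$$

For small $c_0$ their densities satisfy (A1). These densities tend to one in $C^{\gamma_0}$, uniformly in $x$ and $\xi$. By the quantile formula so does the density of $\nu^*$, and (A2) holds for large $n$.

For $t\in[1/3,2/3]$ and large $n$, the conditional $t$-quantile is $Q_0(t-\ell\vartheta(x))$. Since $\chi$ is odd, the quantile function of $\nu^*$ on this interval is

$$Q^*(t)=t+c_0\ell^{1+\beta}\sin(t/\ell)\,N^{-p}\sum_c\Omega(\xi_c),\qquad\Omega(\xi)=\int\cos(\xi\chi(x))\,dx.\tag{25}$$

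The function $\Omega$ is entire, bounded on $\mathbb R$ and not constant, so it is not a polynomial on $[-c_0,c_0]$. By the Hahn-Banach theorem, for every fixed $k_0$ there are laws $\varpi_0,\varpi_1$ on this interval that have the same moments of orders less than $k_0$ and give $\Omega$ different means.

Draw the $\xi_c$ independently from $\varpi_0$ or from $\varpi_1$. The average in (25) then converges in probability to two different constants. On the line, $d_{\mathcal W}$ is the $L^2$ distance between quantile functions. An estimator with error $o_p(\ell^{1+\beta})$ along some subsequence would therefore distinguish the two priors along that subsequence.

On the other hand, apply Lemma A.3(ii) in each cell, with $\mathsf Q$ the product of the uniform law on the cell and $F_0$, and with $G=\ell\chi_c\Phi_0'/F_0'$. The total variation distance between the two laws of the sample is

$$\lesssim N^p(nN^{-p}\ell^2)^{k_0/2}\lesssim N^pn^{-\epsilon k_0/2},$$

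which tends to zero if $k_0$ is large. Hence $R_n\gtrsim\ell^{2+2\beta}\asymp n^{-2(1+\epsilon)\kappa_1}$. Since $\epsilon$ is arbitrary, the proof is complete. □

*Proof of Theorem 3.3.* If $\kappa_0<\kappa_X$, take $\kappa=\kappa_0$ in Theorem 3.1. Otherwise, let $\kappa$ increase to $\kappa_X$. Theorem 3.2 gives the matching lower bounds. □
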